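# Assessing Generative Models via k-Means Can Take Exponentially Many Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Sajjadi et al. estimate the precision and recall of a generative model by clustering real and generated features together with $k$-means and comparing the two histograms. The best partitions into $k$ cells are known to approximate such quantities at a dimension-free rate. We show that $k$-means does not, even with infinite data and optimal centers. For the Gaussians $N(0,(1\pm\varepsilon)^2I_d)$, with $d$ at least a large constant times $\varepsilon^{-2}$, optimal $k$-means separates the two distributions only once $k$ reaches $\exp(\Theta(\varepsilon^{-2}))$. Below this order it reports nearly perfect precision and recall, although the distributions are nearly disjoint. The threshold is $\exp(\Theta(d))$ for the smallest admissible $\varepsilon$. The lower bound is non-asymptotic. It extends to nearly optimal centers and to non-Gaussian features that satisfy concentration and bounded-density conditions. For arbitrary centers and Gaussian noise we prove a lower bound of $\exp(\Omega(1/\varepsilon))$ clusters, which is attained in high dimension.

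## 1 Introduction

A generative model can fail by producing unrealistic samples or by missing part of the data. The precision and recall for distributions (PRD) of Sajjadi et al. [15] keeps these failures apart. On a finite state space, the PRD set of a model $Q$ relative to a reference $P$ contains $(1,1)$ exactly when $Q=P$. It reduces to the origin exactly when the supports are disjoint.

Features of images and text live in $\mathbb R^d$, so the method first makes the state space finite by running $k$-means on the pooled samples. This can only make a model look better. One might hope that a moderately larger $k$ removes the optimism, and the existing theory of quantization supports this hope: suitably chosen partitions have error $O(1/k)$ in any dimension [8].

We determine how far the method can be improved in this way, for one of the simplest defects a model can have. Its features have the right shape but the wrong spread, by a relative amount $\varepsilon$. For isotropic Gaussians in sufficiently high dimension, the number of cells needed to expose the defect is as follows.

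| Partition | Number of cells |
|---|---|
| Best measurable partition | $2$ |
| Best nearest-center partition | $\exp(\Theta(1/\varepsilon))$ |
| Optimal $k$-means partition | $\exp(\Theta(1/\varepsilon^2))$ |

The last two rows use cells of the same shape. The gap between them is caused by minimizing the $k$-means cost.

**Our contributions.** All results concern population histograms. **(1)** For regular features (Definition 2), we show that rescaling changes the optimal $k$-means label with probability $O(\varepsilon\sqrt{\log k})$. **(2)** For isotropic Gaussians we prove a matching threshold in every dimension $d\gg\varepsilon^{-2}$, including when $k$ is exponential in $d$. **(3)** For arbitrary convex cells and Gaussian noise, we give an explicit bound with the optimal exponent. **(4)** We show that every PRD curve on a finite space is approximated by a pair of Gaussian mixtures that optimal $k$-means reports as nearly perfect for all $k\le e^{\Omega(d)}$.

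## 2 Background and Related Work

The PRD set consists of the origin and the positive pairs $(\alpha,\beta)$ for which some distribution $\mu$ satisfies $Q\ge\alpha\mu$ and $P\ge\beta\mu$. Its frontier is
$$\alpha_{P,Q}(\lambda)=\int\min(\lambda\,dP,dQ)=\min_A\{\lambda P(A)+Q(A^c)\},\qquad \beta_{P,Q}(\lambda)=\alpha_{P,Q}(\lambda)/\lambda. \tag{1}$$
The finite case is in [15]. The general case and the formula using sets $A$ are due to Simon et al. [16].

Djolonga et al. [2] pointed out the optimistic bias of quantization. Kynkäänniemi et al. [5] observed experimentally that the clustered estimator responds poorly to truncation of a generator. The same clustering step is used in MAUVE [10].

The closest theory is that of Liu et al. [8]. They show that a partition built from the density ratio approximates their frontier integral within $C/k$. They study $k$-means experimentally and note that their theory does not directly cover it. Our results rule out a dimension-free rate for $k$-means, even on isotropic Gaussians. Sykes et al. [17] bound the sampling error of kernel estimators of (1), and Lederman et al. [6] study failures of Lloyd's algorithm on finite high-dimensional samples. The obstruction here persists without sampling or optimization error. We know of no earlier matching bounds on the number of clusters for this estimator.

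Several ingredients of our proofs have precedents. Bounds on the mass near cell boundaries appear as margin *assumptions* in Levrard [7]. We derive one from near-optimality, by a perturbation argument related to the stability analysis of Rose et al. [14]. Lemma 3 uses the classical comparison of random codes with a sphere-covering bound; see [4] and, for recent work on random quantizers, [13]. The example in Theorem 3(ii) is a polytope of the kind used by Nazarov [9]. The behavior of Gaussian measure under dilation of convex sets is studied in [1], and the elementary inequality (11) may well be known.

## 3 The Resolution of Clustered Precision and Recall

### 3.1 Derivation

We begin with an informal account. A point $x$ is assigned to the center with the largest *score*
$$s_i(x)=\langle x,c_i\rangle-h_i,\qquad h_i=|c_i|^2/2.$$
If all centers had the same norm, rescaling $x$ would never change its label. In general, rescaling by $1\pm\varepsilon$ moves $x$ from cell $i$ to cell $j$ only if the two scores differ by $O(\varepsilon|h_i-h_j|)$.

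Optimality makes this rare for two reasons. First, each center is the mean of its cell, so $h_i$ is the conditional mean of the winning score. The winning score is concentrated, so the $h_i$ vary by only $O(\sqrt{\log k})$, although they may be of size $\log k$.

Second, near-ties are rare. Shaking the centers at random, so that each score changes by about $t$, costs about $t^2$. It gains about $t$ at every point whose two best scores are within $t$ of each other. At an optimum, such points therefore have mass $O(t)$. Taking $t\approx\varepsilon\sqrt{\log k}$ suggests the bound that we prove.

### 3.2 Formal definitions

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. Let $X\sim M=(P+Q)/2$ have a finite second moment.

**Definition 1.** For centers $c=(c_1,\dots,c_k)$, let $I(x)$ be the index of the nearest center, with ties going to the smallest index. The *histograms* $P_c$ and $Q_c$ are the laws of $I$ under $P$ and $Q$. Put
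$$\operatorname{cost}(c)=\mathbb E|X-c_{I(X)}|^2,\qquad D(k)=\inf_c\operatorname{cost}(c).$$
The *excess cost* of $c$ is $\Delta=\operatorname{cost}(c)-D(k)$. The centers are *optimal* if $\Delta=0$.

We state our results in terms of the *overlap*
$$\operatorname{ov}(P,Q)=\alpha_{P,Q}(1)=1-\operatorname{TV}(P,Q).$$
It controls the whole PRD set, which contains $(0,\operatorname{ov}]^2$ and has $\min(\alpha,\beta)\le\operatorname{ov}$ at every point. In particular, the summaries $\max F_8$ and $\max F_{1/8}$ of [15] both lie between $\operatorname{ov}$ and $65\operatorname{ov}$.

**Definition 2.** Let $0<v\le1$. A random vector $Y$ in $\mathbb R^d$ is *$(m,v)$-regular* if

- (a) $\operatorname{Var}\varphi(Y)\le\mathbb E|\nabla\varphi(Y)|^2$ for every smooth Lipschitz function $\varphi$;
- (b) $\mathbb Ee^{\langle u,Y\rangle}\le e^{|u|^2/2}$ for every $u\in\mathbb R^d$;
- (c) for some orthogonal projection $\Pi$ of rank $m$, the vector $\Pi Y$ has a density on the range of $\Pi$ bounded by $(2\pi v)^{-m/2}$.

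A centered Gaussian is $(m,v)$-regular if its covariance has largest eigenvalue $1$ and $m$-th largest eigenvalue $v$. By the Gaussian Poincaré and concentration inequalities, (a) and (b) also hold for the centered output of any $1$-Lipschitz generator with standard Gaussian input. Centering and scale are normalizations, since $k$-means commutes with translations and dilations.

### 3.3 Bounds for k-means

All proofs are in the appendix.

**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon\le1/2$, and let $Y$ be $(m,v)$-regular with $m\ge\log(k/\varepsilon)$. Let $(\sigma_P,\sigma_Q)$ be a random pair in $[1-\varepsilon,1+\varepsilon]^2$, independent of $Y$. Let $P$ and $Q$ be the laws of $\sigma_PY$ and $\sigma_QY$. Then any $k$ centers with excess cost $\Delta$ satisfy*
$$1-\operatorname{ov}(P_c,Q_c)\le\Pr[I(\sigma_PY)\ne I(\sigma_QY)]\le\frac Cv\left(\varepsilon\sqrt{\log k}+\sqrt\Delta\right).$$

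The ambient dimension does not appear. For Gaussian features, only the top $\lceil\log(k/\varepsilon)\rceil$ eigenvalues matter.

The proof uses $\Delta$ only to bound the improvement from two moves: replacing the centers by their cell means, and displacing each center by at most $1/80$. The conclusion with $\Delta=0$ therefore also holds for any Lloyd fixed point that is optimal within that distance.

For isotropic Gaussians, $\varepsilon\sqrt{\log k}\asymp1$ is the true threshold. Consider
$$P=N\big(0,(1+\varepsilon)^2I_d\big),\qquad Q=N\big(0,(1-\varepsilon)^2I_d\big). \tag{2}$$

**Theorem 2.** *Let $k\ge2$ and $d^{-1/2}\le\varepsilon\le1/2$, and put $d_k=\min(d,\log k)$. For the pair (2), any $k$ centers with excess cost $\Delta\le1$ satisfy*
$$1-C\left(\varepsilon\sqrt{d_k}+\sqrt\Delta\right)\le\operatorname{ov}(P_c,Q_c)\le\frac{C}{\varepsilon\sqrt{d_k}}.$$

For comparison, the Bhattacharyya coefficient of (2) is $\big((1-\varepsilon^2)/(1+\varepsilon^2)\big)^{d/2}$. The standard inequalities relating it to total variation give
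$$1-\varepsilon\sqrt{2d}\le\operatorname{ov}(P,Q)\le e^{-\varepsilon^2d}. \tag{3}$$
Thus the distributions separate when $\varepsilon^2d$ is large, and their histograms separate when $\varepsilon^2\min(d,\log k)$ is large. The clustering has the resolution of an observer who sees about $\log k$ coordinates.

**Corollary 1.** *For each $\delta\in(0,1/2)$ there are $a_\delta,A_\delta>0$ such that the following holds whenever $0<\varepsilon\le1/2$ and $d\ge A_\delta/\varepsilon^2$. The pair (2) has overlap at most $\delta$, and all optimal centers satisfy*
$$\operatorname{ov}(P_c,Q_c)\ge1-\delta\ \text{ if }k\le e^{a_\delta/\varepsilon^2},\qquad \operatorname{ov}(P_c,Q_c)\le\delta\ \text{ if }k\ge e^{A_\delta/\varepsilon^2}.$$

This follows directly from Theorem 2 and (3). For $\varepsilon^2=A_\delta/d$ and large $d$, it shows that $e^{\Theta(d)}$ clusters are necessary and sufficient. Yet a single ball and its complement preserve the overlap exactly.

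### 3.4 Comparison with arbitrary centers

Nearest-center cells are convex, and convexity alone gives a weaker bound. It holds for any centers, and for an arbitrary signal observed in Gaussian noise.

**Theorem 3.**

*(i) Let $U$ be any random vector, let $Y\sim N(0,\Sigma)$ be independent of it, and let $\tau>1$. Let $P$ and $Q$ be the laws of $U+\sqrt\tau\,Y$ and $U+Y$. For every partition into $k$ convex Borel sets, the histograms have overlap at least $k^{1-\tau}$.*

*(ii) For $U=0$, $\Sigma=I_d$, fixed $\tau$ and $d\ge k\to\infty$, some centers give overlap $k^{1-\tau+o(1)}$.*

*(iii) For the pair (2), let $d\ge k\to\infty$ with $k$ even, $\varepsilon\log k\to\infty$ and $\varepsilon^2\log k\to0$. Then some centers with $\Delta=O(1)$ give overlap tending to $0$, while all centers with $\Delta\to0$ give overlap tending to $1$.*

For (2) we have $\tau-1\asymp\varepsilon$, so (i) and (iii) give the middle row of the table. Part (iii) also shows that Theorem 1 needs its dependence on $\Delta$. The total cost is of order $d$, and lowering it by a bounded amount can turn a correct verdict into the opposite one.

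## 4 Application to the Evaluation of Generative Models

### 4.1 Dropped and invented components

Theorem 1 allows random scales, so the failure extends beyond nearly disjoint pairs.

**Corollary 2.** *Let $P_0,Q_0$ be distributions on $\{1,\dots,N\}$ and let $0<\delta<1$. There is $a>0$ such that, for all large $d$, there are mixtures $P,Q$ of $N$ centered isotropic Gaussians in $\mathbb R^d$ with*
$$|\alpha_{P,Q}(\lambda)-\alpha_{P_0,Q_0}(\lambda)|\le(1+\lambda)\delta\quad\text{for all }\lambda>0,$$
*while $\operatorname{ov}(P_c,Q_c)\ge1-\delta$ for all $k\le e^{ad}$ and all optimal centers.*

A model may thus drop half of the mixture components, or put half of its mass on invented ones, and still receive nearly perfect scores.

### 4.2 The default setting

We have not optimized the constant in Theorem 1, but Theorem 3 is informative at practical sizes. Take $k=20$ and $d=2048$, as for the Inception features in [15], and two centered isotropic Gaussians with variance ratio $1.2$. Their true overlap is at most their Bhattacharyya coefficient, $(120/121)^{512}<0.015$. For every choice of centers, the histograms have overlap at least $20^{-0.2}>0.54$.

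### 4.3 Samples, repeated runs and other scores

Fix $d$ and $k$, and let two equal sample sizes tend to infinity. Empirically optimal centers then have $\Delta\to0$ almost surely [12]. Cell frequencies converge uniformly, because the possible cells form a VC class. Our bounds therefore describe the large-sample limit of the estimator. We make no claim about small samples, or about the excess cost that mini-batch $k$-means attains.

Averaging over clustering runs, as in [15], preserves Theorem 1 with $\sqrt\Delta$ replaced by its average. Every $f$-divergence with range $[0,1]$ is at most the total variation distance, so Theorem 1 also bounds the clustered frontier integral of [8]. In contrast, the Fréchet distance [3] between the distributions in (2) is $4\varepsilon^2d$, which is unbounded for fixed $\varepsilon$.

## 5 Conclusion

To expose a scale error $\varepsilon$ between well-separated isotropic Gaussians, optimal $k$-means needs $\exp(\Theta(\varepsilon^{-2}))$ clusters, and this can be exponential in the dimension. Other centers can reduce the exponent to order $1/\varepsilon$ in high dimension, and no convex partition does better. A dimension-free guarantee for clustered precision and recall therefore requires a different embedding or non-convex cells. In these examples, the norm of the feature vector already carries all the missing information.

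## A Proofs

We first record some identities and three lemmas. Write $f(x)=\max_is_i(x)$ and abbreviate $I=I(X)$. Then
$$\operatorname{cost}(c)=\mathbb E|X|^2-2\,\mathbb Ef(X). \tag{4}$$
For cells of positive mass, let $\bar c_i=\mathbb E[X\mid I=i]$. We have $\operatorname{cost}(c)=\mathbb E|X-\bar c_I|^2+\mathbb E|c_I-\bar c_I|^2$, and the first term is at least $D(k)$. Hence
$$\mathbb E|c_I-\bar c_I|^2\le\Delta. \tag{5}$$
If $Y$ satisfies Definition 2(a), then for every $r>0$,
$$\operatorname{Var}f(rY)\le r^2\,\mathbb E|c_{I(rY)}|^2. \tag{6}$$
To see this, approximate $f$ by $\ell^{-1}\log\sum_i\exp(\ell s_i-i\sqrt\ell)$. As $\ell\to\infty$, these smooth functions converge uniformly to $f$. Their gradients are bounded and converge to $c_{I(x)}$ at every $x$.

The first lemma is standard.

**Lemma 1.** *Suppose $\mathbb Ee^{\langle u,W\rangle}\le e^{b^2|u|^2/2}$ for all $u$. Then $|\mathbb E[W\mid E]|^2\le2b^2\log(1/\Pr E)$ for every event $E$ of positive probability. If $J$ takes at most $k$ values, then $\mathbb E|\mathbb E[W\mid J]|^2\le2b^2\log k$.*

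*Proof.* Let $w=\mathbb E[W\mid E]$. Jensen's inequality gives $\Pr(E)\,e^{\langle u,w\rangle}\le e^{b^2|u|^2/2}$. Take $u=w/b^2$. The second claim follows because the entropy of $J$ is at most $\log k$. ∎

The next lemma bounds the mass of near-ties for an arbitrary distribution $M$.

**Lemma 2.** *Let $c$ have excess cost $\Delta$, let $\Pi$ be an orthogonal projection of rank $m$, let $\kappa>0$, and let $t_1,\dots,t_k\in(0,\kappa/8]$. Let $B$ be the set of points $x$ such that, for $i=I(x)$ and some $j\ne i$,*
$$|\Pi(x-c_i)|\ge\kappa\sqrt m,\qquad|\Pi(x-c_j)|\ge\kappa\sqrt m,\qquad s_i(x)-s_j(x)\le\frac\kappa8(t_i+t_j).$$
*Then*
$$M(B)\le\frac{4(\mathbb Et_I^2+\Delta)}{\kappa\min_lt_l}.$$

*Proof.* Fix an orthonormal basis of the range of $\Pi$. Let $\xi_1,\dots,\xi_k$ be independent unit vectors in that range, whose coordinates are independent uniform signs divided by $\sqrt m$. The centers $c_l+t_l\xi_l$ have scores
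$$s_l'(x)=s_l(x)+N_l-t_l^2/2,\qquad N_l=t_l\langle x-c_l,\xi_l\rangle.$$
For any $x$ and $i=I(x)$, we have $\mathbb E_\xi s_i'(x)=f(x)-t_i^2/2$.

Now let $x\in B$, with $j$ as in the statement. The difference $N_j-N_i$ is a weighted sum of independent signs, with variance at least $\kappa^2(t_i^2+t_j^2)\ge\kappa^2(t_i+t_j)^2/2$. By Khinchin's inequality [18], the mean absolute value of such a sum is at least its standard deviation divided by $\sqrt2$. By symmetry, $\mathbb E_\xi(N_j-N_i)_+\ge\kappa(t_i+t_j)/4$. Therefore
$$\mathbb E_\xi(s_j'-s_i')_+\ge\frac\kappa4(t_i+t_j)-(s_i-s_j)-\frac{t_j^2}2\ge\frac\kappa{16}(t_i+t_j)\ge\frac\kappa8\min_lt_l.$$
Since $\max_ls'_l\ge s_i'+(s_j'-s_i')_+$, integration over $x$ gives
$$\mathbb E_\xi\,\mathbb E\max_ls_l'(X)\ge\mathbb Ef(X)-\frac12\mathbb Et_I^2+\frac\kappa8M(B)\min_lt_l.$$
By (4), the left side is at most $\mathbb Ef(X)+\Delta/2$. ∎

The last lemma bounds the benefit of doubling the number of centers, uniformly in $k$.

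**Lemma 3.** *If $X$ is rotation invariant and $d,k\ge2$, then $D(k)-D(2k)\le20\,\mathbb E|X|^2/(d-1)$.*

*Proof.* Fix any $2k$ centers, and let $f$ be their best score. Let $V$ be a random vector whose norm is that of a uniformly chosen center and whose direction is independent and uniform. Fix $|x|=\rho>0$ and put
$$H(t)=\Pr\big[\langle x,V\rangle-|V|^2/2>t\big]\quad(t\ge0),\qquad b=\frac{2\rho^2}{d-1}.$$
We claim that $H$ is continuous and that
$$H(t+u)\le e^{-u/b}H(t)\qquad(t,u\ge0). \tag{7}$$

It suffices to check this conditionally on $|V|=r$. For $r=0$ the probability vanishes. For $r>0$ it equals $\Psi(z)$, where $z=(t+r^2/2)/(\rho r)\ge r/(2\rho)$ and $\Psi$ is the tail function of one coordinate of a uniform unit vector. This function is continuous and vanishes for $z\ge1$. For $0<z<1$, with a normalizing constant $n_d$,
$$\Psi(z)=n_d\int_z^1(1-y^2)^{\frac{d-3}2}dy\le\frac{n_d(1-z^2)^{\frac{d-1}2}}{(d-1)z}\le\frac{-\Psi'(z)}{(d-1)z}.$$
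The first inequality comes from inserting the factor $y/z\ge1$ into the integral. Thus $-\frac{d}{dt}\log\Psi(z)\ge(d-1)z/(\rho r)\ge1/b$, which proves (7).

Let $t_0$ be the least $t\ge0$ with $2kH(t)\le1$. By rotation invariance and a union bound, $\Pr[f(X)>t\mid|X|=\rho]\le2kH(t)$. With (7), this gives
$$\mathbb E[f(X)\mid|X|=\rho]\le t_0+b.$$

Now take as centers the origin and $k-1$ independent copies of $V$. Their best score $\tilde f$ is nonnegative. If $t_0>0$, then $2kH(t_0)=1$, and for $0\le u\le t_0$,
$$\Pr[\tilde f(x)\le t_0-u]\le e^{-(k-1)H(t_0-u)}\le\exp(-e^{u/b}/4)\le4e^{-u/b}.$$
Hence $\mathbb E\tilde f(x)\ge t_0-4b$, which also holds if $t_0=0$. The loss in expected score at radius $\rho$ is thus at most $5b$. Average over $\rho$, apply (4), and take the infimum over the $2k$ centers. ∎

### A.1 Proof of Theorem 1

The first inequality is the coupling bound for total variation. For the second, put
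$$\kappa=\sqrt v/10,\qquad\eta=\varepsilon\sqrt{\log k}+\sqrt\Delta.$$
We may assume $\eta\le\kappa^2/16$, since otherwise the claim holds with $C=1600$. In particular, $\Delta\le1$ and $\varepsilon^2\log k\le1$. Realize $X$ as $\sigma Y$, where an independent fair coin chooses $\sigma$ from $\sigma_P$ and $\sigma_Q$.

*Step 1: the winning score is concentrated.* Lemma 1 applies to $X$ with $b=3/2$. Together with (5), it gives
$$\mathbb E|c_I|^2\le9\log k+2\Delta\le12\log k. \tag{8}$$

The function $g(r)=\mathbb Ef(rY)$ is convex, and $\dot g(r)=\mathbb E\langle Y,c_{I(rY)}\rangle$ is a subgradient at $r$. Conditioning on $I(rY)$ and applying Cauchy–Schwarz and Lemma 1, we get
$$\dot g(r)^2\le2\log k\cdot\mathbb E|c_{I(rY)}|^2.$$
Let $\sigma'$ be an independent copy of $\sigma$. By convexity, $|g(\sigma)-g(\sigma')|\le2\varepsilon\max(|\dot g(\sigma)|,|\dot g(\sigma')|)$. Hence
$$\operatorname{Var}g(\sigma)\le4\varepsilon^2\,\mathbb E\dot g(\sigma)^2\le8\varepsilon^2\log k\cdot\mathbb E|c_I|^2.$$
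By (6), $\mathbb E\operatorname{Var}(f(X)\mid\sigma)\le\frac94\mathbb E|c_I|^2$. Adding these two bounds and using (8) gives $\operatorname{Var}f(X)\le C\log k$.

*Step 2: the norms of the centers are concentrated.* Let $\mu=\mathbb Ef(X)$. For every cell of positive mass, $\mathbb E[f(X)\mid I=i]=\langle\bar c_i,c_i\rangle-h_i$. Therefore
$$h_i-\mu=e_i+e_i',\qquad e_i=\mathbb E[f(X)\mid I=i]-\mu,\qquad e_i'=\langle c_i-\bar c_i,c_i\rangle.$$
Step 1, (5) and (8) give
$$\mathbb Ee_I^2\le C\log k,\qquad\mathbb E|e_I'|\le C\sqrt{\Delta\log k}. \tag{9}$$

*Step 3: near-ties are rare.* Define
$$t_i=\min\left\{\frac\kappa8,\ \frac{\eta+32\varepsilon|h_i-\mu|}\kappa\right\}.$$
Then $t_i\ge\eta/\kappa$ for all $i$. For cells of positive mass,
$$t_i\le\frac\eta\kappa+\frac{32\varepsilon|e_i|}\kappa+\min\left\{\frac\kappa8,\frac{32\varepsilon|e_i'|}\kappa\right\}.$$
The square of the last term is at most the product of its two arguments, which is $4\varepsilon|e_i'|$. By (9), $\mathbb Et_I^2\le C\eta^2/\kappa^2$. Apply Lemma 2 with the projection from Definition 2(c). Since $\Delta\le\eta^2$, we obtain
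$$P(B)\le2M(B)\le C\eta/\kappa^2. \tag{10}$$

*Step 4: a change of label forces a near-tie.* We first exclude two events.

Call an index $i$ *atypical* if $32\varepsilon|h_i-\mu|>\kappa^2/16$. By (9) and Markov's inequality, the probability that $I(\sigma_PY)$ or $I(\sigma_QY)$ is atypical is at most $2\Pr[I\text{ is atypical}]\le C\eta/\kappa^2$.

Next, since $\sigma_P\ge1/2$, the density of $\Pi\sigma_PY$ is at most $(\pi v/2)^{-m/2}$. An $m$-dimensional ball of radius $\kappa\sqrt m$ has volume at most $(2\pi e\kappa^2)^{m/2}$. Hence
$$\Pr\big[\,|\Pi(\sigma_PY-c_l)|<\kappa\sqrt m\text{ for some }l\,\big]\le k(e/25)^{m/2}\le ke^{-m}\le\varepsilon\le C\eta.$$

Suppose neither event occurs and $i=I(\sigma_PY)$ differs from $j=I(\sigma_QY)$. Since $j$ wins at $\sigma_QY$, we have $\sigma_Q\langle Y,c_i-c_j\rangle\le h_i-h_j$. At $x=\sigma_PY$ this gives
$$s_i(x)-s_j(x)\le\left(\frac{\sigma_P}{\sigma_Q}-1\right)(h_i-h_j)\le4\varepsilon\big(|h_i-\mu|+|h_j-\mu|\big)\le\frac\kappa8(t_i+t_j).$$
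The last step holds because, for a typical index, the minimum defining $t_i$ is attained by its second argument. Thus $\sigma_PY\in B$. Adding (10) to the probabilities of the two excluded events bounds the probability of a label change by $C\eta/\kappa^2$. Since $\kappa^2=v/100$, the theorem follows. ∎

### A.2 Proof of Theorem 2

*Lower bound.* A standard Gaussian vector $Z$ is $(d,1)$-regular. If $d\ge\log(k/\varepsilon)$, then $d_k=\log k$ and Theorem 1 applies. Otherwise $d<\log k+\frac12\log d\le\log k+d/2$, so $d\le2d_k$. The claim then follows from (3), since $\operatorname{ov}(P_c,Q_c)\ge\operatorname{ov}(P,Q)$.

*Upper bound.* We may assume $d_k\ge15$, since otherwise the claim is trivial. The plan is to show that cells shared by $P$ and $Q$ could be split profitably, and then to limit the profit by Lemma 3.

We have $\mathbb E|\bar c_I|^2\le\mathbb E|X|^2\le\frac54d$. Combining this with Lemma 1, (5) and (6) gives
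$$\mathbb E|c_I|^2\le Cd_k,\qquad\operatorname{Var}_Pf\le Cd_k,\qquad\operatorname{Var}_Qf\le Cd_k.$$

Next we show that the means $\mu_P=\mathbb E_Pf$ and $\mu_Q=\mathbb E_Qf$ are far apart. Let $n=\min(d,\lfloor\log_2k\rfloor)\ge d_k/2$. The $2^n\le k$ centers $\sqrt{2/\pi}\,\{\pm1\}^n\times\{0\}^{d-n}$ have expected best score $n/\pi$. By (4),
$$\mathbb Ef(X)\ge\frac{d_k}{2\pi}-\frac12\ge\frac{d_k}8.$$
The function $g(r)=\mathbb Ef(rZ)$ is even and convex, so it is nondecreasing for $r\ge0$. Hence $g(1+\varepsilon)\ge\mathbb Ef(X)$. Also $g(0)\le0$. Comparing the slopes of $g$ on $[1-\varepsilon,1+\varepsilon]$ and $[0,1+\varepsilon]$ gives
$$\mu_P-\mu_Q\ge2\varepsilon\,\frac{g(1+\varepsilon)-g(0)}{1+\varepsilon}\ge\frac{\varepsilon d_k}6.$$

Let $p_i,q_i$ be the masses of cell $i$, and let $w_i=\min(p_i,q_i)$. Let $c_i^P,c_i^Q$ be the means of the cell under $P$ and $Q$, taken to be $c_i$ when the corresponding mass is zero. Using these $2k$ points as centers shows that
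$$D(2k)\le\operatorname{cost}(c)-\frac12\sum_i\left(p_i|c_i^P-c_i|^2+q_i|c_i^Q-c_i|^2\right)\le\operatorname{cost}(c)-\frac14\sum_iw_i|c_i^P-c_i^Q|^2.$$
By Lemma 3 and $\Delta\le1$, it follows that $\sum_iw_i|c_i^P-c_i^Q|^2\le C$.

Since $f=s_i$ on cell $i$, whenever $w_i>0$ we have
$$\mu_P-\mu_Q=\langle c_i^P-c_i^Q,c_i\rangle-\big(\mathbb E_P[f\mid I=i]-\mu_P\big)+\big(\mathbb E_Q[f\mid I=i]-\mu_Q\big).$$
Multiply by $w_i$, sum over $i$, and apply Cauchy–Schwarz:
$$\frac{\varepsilon d_k}6\sum_iw_i\le\Big(\sum_iw_i|c_i^P-c_i^Q|^2\Big)^{1/2}\big(\mathbb E|c_I|^2\big)^{1/2}+\sqrt{\operatorname{Var}_Pf}+\sqrt{\operatorname{Var}_Qf}\le C\sqrt{d_k}.$$
Since $\sum_iw_i=\operatorname{ov}(P_c,Q_c)$, the proof is complete. ∎

### A.3 Proof of Theorem 3

Let $\gamma$ be the standard Gaussian measure, $\bar\Phi$ the standard normal tail function, and $\mathbf e_i$ the coordinate vectors. We use the standard fact that $\bar\Phi(u)e^{u^2/2}$ is decreasing.

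*(i)* We first show that every convex Borel set $A$ satisfies
$$\gamma(\sqrt\tau A)\ge\gamma(A)^\tau. \tag{11}$$
Assume $\gamma(A)>0$. Let $a\in A$ be the barycenter of $\gamma$ restricted to $A$, and put $u=(\sqrt\tau-1)a$. By convexity, $A+u\subseteq\sqrt\tau A$. Jensen's inequality gives
$$\gamma(A+u)=\int_Ae^{-\langle z,u\rangle-|u|^2/2}\,d\gamma(z)\ge\gamma(A)\,e^{-(\tau-1)|a|^2/2}.$$
By Lemma 1, $e^{-|a|^2/2}\ge\gamma(A)$, which proves (11).

For a cell $K$, condition on $U$ and apply (11) to $A=\{z:U+\sqrt\tau\,\Sigma^{1/2}z\in K\}$. Averaging over $U$ with Jensen's inequality gives $Q(K)\ge P(K)^\tau$. The overlap is therefore at least $\sum_KP(K)^\tau\ge k^{1-\tau}$.

*(ii)* Define $u$ by $(k-1)\bar\Phi(u)=\log^2k$, so that $u^2\sim2\log k$. Take the centers $0$ and $2\sqrt\tau\,u\,\mathbf e_i$ for $1\le i<k$. Up to a null set, the cell of the origin is $K=\{x:x_i\le\sqrt\tau u\text{ for all }i<k\}$. The overlap is at most
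$$P(K)+Q(K^c)\le e^{-\log^2k}+(k-1)\bar\Phi(\sqrt\tau u)\le e^{-\log^2k}+e^{-(\tau-1)u^2/2}\log^2k=k^{1-\tau+o(1)}.$$
Part (i) gives the reverse inequality.

*(iii)* The statement about $\Delta\to0$ follows from Theorem 1 with $m=d$ and $v=1$.

For the construction, define $R$ by $\bar\Phi(R)=2/k$, so that $R^2\sim2\log k$. Take the centers $(R\pm1)\mathbf e_i$ for $1\le i\le k/2$. Let $T=\max_{i\le k/2}Z_i$. By classical extreme value theory, $R(T-R)$ converges in law to a Gumbel variable, and its expectation converges as well [11].

Up to a null event, the point $\sigma Z$ is assigned to a center of norm $R+1$ exactly when $\sigma T>R$. Since $\varepsilon R^2\to\infty$, the probability of this tends to $1$ for $\sigma=1+\varepsilon$ and to $0$ for $\sigma=1-\varepsilon$. Hence the overlap tends to $0$.

The expected best score of these centers is at least
$$(R+1)\,\mathbb ET-(R+1)^2/2=R^2/2-O(1).$$
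For arbitrary centers with unit directions $u_i$, each score at $\sigma Z$ is at most $\sigma^2\langle Z,u_i\rangle_+^2/2$. For $t\ge0$,
$$\Pr\Big[\max_i\langle Z,u_i\rangle_+^2>R^2+2t\Big]\le k\,\bar\Phi\big(\sqrt{R^2+2t}\big)\le2e^{-t}.$$
So no centers have expected best score above $(1+\varepsilon^2)(R^2/2+2)=R^2/2+O(1)$. By (4), the constructed centers have $\Delta=O(1)$. ∎

### A.4 Proof of Corollary 2

Let $L=\sqrt{18/\delta}$, $\sigma_j=1+jL/\sqrt d$ and $\varepsilon=NL/\sqrt d$. Take $d$ large enough that $\varepsilon\le1/2$. Let $P$ and $Q$ be the mixtures of the laws $N(0,\sigma_j^2I_d)$ with weights $P_0(j)$ and $Q_0(j)$.

We have $\mathbb E(|Z|-\sqrt d)^2\le\mathbb E(|Z|^2-d)^2/d=2$. By Markov's inequality, rounding $(|\sigma_jZ|-\sqrt d)/L$ to the nearest element of $\{1,\dots,N\}$ returns $j$ with probability at least $1-18/L^2=1-\delta$. The rounded versions $P_1,Q_1$ of $P,Q$ are therefore within total variation $\delta$ of $P_0,Q_0$. By (1), applying a common Markov kernel cannot decrease $\alpha$, and
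$$\alpha_{P_0,Q_0}(\lambda)\le\alpha_{P,Q}(\lambda)\le\alpha_{P_1,Q_1}(\lambda)\le\alpha_{P_0,Q_0}(\lambda)+(1+\lambda)\delta.$$

The claim about histograms is trivial for $k=1$. If $2\le k\le e^{ad}$ with $a\le1/2$, then $\log(k/\varepsilon)\le d$. Theorem 1 with $m=d$ and $v=1$ gives $1-\operatorname{ov}(P_c,Q_c)\le CNL\sqrt a$, which is at most $\delta$ for sufficiently small $a$. ∎
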